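# Safety-Critical Impedance Control under Convex Uncertainty and Hard Torque Limits: Strict Feasibility for Each Plant Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust safety filters ask for one torque that is safe for every possible model, and under actuator limits such a torque may not exist. We remove this requirement for Euler–Lagrange systems with measured state whose parameters, disturbances and torques lie in known compact convex sets. Suppose that each plant separately can satisfy a barrier condition strictly on the boundary of a compact safe set. Then, for a sufficiently large gain, one convex filter remains feasible and keeps every plant safe from all initial states outside an arbitrarily thin boundary layer. The parameters may vary at a bounded rate, and the disturbances may vary arbitrarily fast. The filter needs no parameter estimate, acceleration measurement or test signal, and it is locally Lipschitz for a smooth barrier. For fully actuated arms whose parameters may vary at any finite rate, we characterise the initial states from which compact state constraints can be met with arbitrarily small state and torque tolerances. The filter, with finitely many restarts, covers all of them, and measuring the load and wrench adds none. For fully actuated arms we also bound the impedance error, away from the safety boundary, in terms of the true torque deficit. In a two-joint example the filter meets all limits although the usual robust condition admits no nonempty compact safe set.

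## I. Introduction

A manipulator in contact with a person should yield to the interaction wrench as an impedance model prescribes [2], within its position, velocity and torque limits. Its load is rarely known. Lawan et al. [1] approach this problem with a control barrier function (CBF) filter [3] and a command-driven reference model, using a fuzzy approximator and disturbance observers to cancel the model error. Their main theorem assumes that the filter stays feasible along the closed-loop trajectory. It also assumes a known derivative bound for a lumped disturbance that depends on the control. When feasibility is lost, the torque limits are relaxed. This leaves a basic question open: for which loads and wrenches can both kinds of limit be guaranteed, and by what controller?

Two conditions bracket the answer. To keep a given set invariant, it is necessary that *for every plant there is a safe torque*. Robust CBFs [4]–[6] assume that *there is a torque that is safe for every plant*. For one barrier, the minimax theorem makes these equivalent when the dynamics are affine in a convex uncertainty. For manipulators they differ, because the inverse inertia is nonlinear in the parameters and multiplies both the torque and the disturbance. The adaptive CBFs of [7], [8] treat uncertainty in the drift and take the input matrix as known.

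Designs made for manipulators avoid inverting the inertia by tracking a safe reference [9]–[11]. Reference-governor barriers obtain persistent feasibility under input limits from a prestabilising controller [12]. These methods give sufficient conditions. The closest exact result comes from differential games. Extending work of Kryazhimskii, Serkov [13] proved that full-memory feedback can match a controller that is told the disturbance, on a finite horizon and against $L_2$-compact sets of disturbances. That strategy runs through a net of test inputs in every sampling interval, and its guarantee is not uniform over all measurable disturbances. To our knowledge, no manipulator safety filter has been proved feasible under hard torque limits from the plant-by-plant condition alone.

We keep a reference model as in [1], but make its acceleration and the torque independent decision variables. The barrier is evaluated at the reference velocity and reduced by the kinetic energy of the velocity error. Its derivative is then bounded below by an expression that is affine in the decisions and affine in the uncertainty. A controller that knew the plant could make this expression positive, so by the minimax theorem one decision does so for all plants. The error energy is that of Slotine and Li [14], and subtracting it from a barrier appears in [9]. The use of minimax is in the spirit of Blackwell's approachability theorem [15] and drift-plus-penalty methods [16]. What is new is that this combination loses only an arbitrarily small margin.

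This paper makes three contributions, each for compact convex parameter, disturbance and torque sets.

1. We construct a convex filter with hard torque limits that is feasible and safe whenever each plant satisfies a strict barrier condition and the parameters vary at a bounded rate (Theorem 1). The gain bound is explicit, and the system may be underactuated.
2. For fully actuated arms with parameters of arbitrary finite rate, we give a necessary and sufficient condition for meeting compact state constraints up to arbitrarily small state and torque tolerances (Theorem 2). The filter attains it on an infinite horizon.
3. For fully actuated arms, we show that the filter is inactive outside a thin boundary layer. There the impedance error is governed by the torque deficit of the true plant (Theorem 3).

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ the closed unit ball, and $\Pi_{\mathcal A}$ the projection onto a closed convex set $\mathcal A$. The symbol $\preceq$ denotes the semidefinite order, $(x,y)$ a stacked vector, and $a_+=\max\{a,0\}$. Relations involving time derivatives or inputs hold almost everywhere.

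## II. Problem Formulation

Consider the Euler–Lagrange system
$$
M(q,\theta)\ddot q+N(x,\theta)=B(q,\theta)u+E(x)d, \tag{1}
$$
with state $x=(q,v)$, velocity $v=\dot q\in\mathbb R^n$ and torque $u\in\mathcal U$. The vector $\theta\in\Theta$ contains the unknown parameters, and $N$ collects the Coriolis and gravity torques. The term $E(x)d$, with $d\in\mathcal D$, contains the interaction and disturbance torques. The model of [1] has $B=I_n$ and $E(x)d=J(q)^\top F_h-\tau_d$.

**Assumption 1.**

(i) The sets $\mathcal U$, $\Theta$ and $\mathcal D$ are known, nonempty, compact and convex.

(ii) $M$, $N$ and $B$ are known affine functions of $\theta$ with locally Lipschitz coefficients, and $E$ is known and locally Lipschitz.

(iii) $M(q,\theta)$ is symmetric and positive-definite for all $q$ and all $\theta\in\Theta$.

(iv) The state $x$ is measured.

Rigid-body dynamics are linear in the inertial parameters, and physical consistency of these parameters is a convex constraint [17].

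A *plant* is a pair $\xi=(\theta,d)\in\Xi:=\Theta\times\mathcal D$. A *history* is a map $\xi:[0,\infty)\to\Xi$ with $d$ measurable and $\theta$ Lipschitz. Its *rate* is the Lipschitz constant of $\theta$. We write (1) as
$$
\dot x=f(x,u,\xi)=\big(v,\,a(x,u,\xi)\big),\qquad a=M^{-1}(Bu+Ed-N).
$$

Let $x_{\rm imp}=(q_{\rm imp},\dot q_{\rm imp})$ be the joint trajectory produced by an impedance model. We treat it as a given signal and assume that $q_{\rm imp}$, $\dot q_{\rm imp}$ and $\ddot q_{\rm imp}$ are bounded. Let $\mathcal C\subset\mathbb R^{2n}$ be a compact set of allowed states. The aim is a single controller for which:

(i) $x(t)\in\mathcal C$ at all times, from as many initial states as possible;

(ii) $u(t)\in\mathcal U$ at all times;

(iii) $x_{\rm imp}-x$ is small whenever the constraints allow it.

Two benchmarks are used. A compact set $\mathcal K$ is *plantwise viable* with torque set $\mathcal U$ if, for each $x_0\in\mathcal K$ and each constant $\xi\in\Xi$, some measurable input with values in $\mathcal U$ keeps the solution from $x_0$ in $\mathcal K$. The input may depend on $\xi$. These are the stable, or discriminating, sets of differential game theory [18], [19]. Let $\mathcal K^*$ be the union of all plantwise viable subsets of $\mathcal C$.

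An *informed strategy* is a map from histories to measurable inputs such that histories that agree on $[0,t]$ give inputs that agree on $[0,t]$. It may use the exact present values of $\theta$ and $d$. For a fixed initial state, every well-posed deterministic causal controller defines an informed strategy.

## III. Methodology

### A. Barrier Function and Reference Model

To cover nonsmooth sets, we allow a max-composed barrier [20],
$$
h(x)=\max_{i\in\mathcal I}h_i(x),\qquad \mathcal S=\{x:h(x)\ge0\}.
$$
Here $\mathcal I$ is a compact metric space, $h_i(x)$ and $\nabla h_i(x)$ are continuous in $(x,i)$, and each $\nabla h_i$ is locally Lipschitz. The set $\mathcal S$ is nonempty and compact. When $\mathcal I$ has one element, we speak of a *single barrier*.

Choose positive constants such that, on the convex hull of $\mathcal S$,
$$
M\succeq\underline mI_n,\qquad \|\nabla h_i\|\le L_h,\qquad f\text{ is }L_f\text{-Lipschitz in }x,
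$$
uniformly in $i$, $u$ and $\xi$. Given a rate bound $L$, choose $\rho\ge0$ such that
$$
\tfrac{d}{dt}M(q(t),\theta(t))\preceq\rho M \tag{2}
$$
along all motions in $\mathcal S$ with rate at most $L$. If $L_M$ is a Lipschitz constant of $M$ and $\|v\|\le\bar v$ on $\mathcal S$, then $\rho=L_M(\bar v+L)/\underline m$ suffices.

The reference model is
$$
\dot v_r=b,\qquad v_r(0)=v(0),\qquad x_r:=(q,v_r),\qquad r:=v_r-v.
$$
The controller chooses $z=(b,u)\in\mathcal Z:=\mathbb R^n\times\mathcal U$. The arm is not required to be able to realise the acceleration $b$.

Let $\alpha,\gamma,\delta,\eta>0$ be design parameters, and put
$$
k=\alpha+\rho,\qquad \mu=\frac{L_h^2}{\gamma\underline m}.
$$
The controller stores an index $i$ that initially maximises $h_i(x_r)$. Whenever $h(x_r)-h_i(x_r)$ reaches $\delta$, the index is reset to a maximiser, with ties broken by a fixed rule.

The analysis uses the composite barrier
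$$
H=h_i(x_r)-\mu-\tfrac\gamma2\,r^\top M(q,\theta)r,
$$
which the controller never evaluates. By (1),
$$
M\dot r=R(z,\xi):=M(q,\theta)b+N(x,\theta)-B(q,\theta)u-E(x)d.
$$
Since $M$ is symmetric, (2) gives, between resets,
$$
\dot H+\alpha H\ge\Psi(z,\xi), \tag{3}
$$
where
$$
\Psi(z,\xi):=\nabla h_i(x_r)^\top(v,b)+\alpha\big(h_i(x_r)-\mu\big)-\gamma r^\top R(z,\xi)-\tfrac{\gamma k}{2}r^\top M(q,\theta)r. \tag{4}
$$
No inverse inertia appears in (4). Thus $\Psi$ is affine in $z$ for fixed $\xi$, and affine in $\xi$ for fixed $z$.

### B. Enforcing Constraints via Convex Optimisation

A nominal command $z_{\rm nom}(t,x,v_r)\in\mathcal Z$ is *regular* if it is measurable in $t$ and, on compact sets, bounded and Lipschitz in $(x,v_r)$ uniformly in $t$. The basic filter is
$$
\min_{z\in\mathcal Z}\|z-z_{\rm nom}\|^2\quad\text{s.t.}\quad\Psi(z,\xi)\ge\eta\quad\forall\xi\in\Xi. \tag{5}
$$
Write $\Psi=g_0(z)+g(z)^\top\xi$, with $g_0$ and $g$ affine. If $\Xi$ is a box with centre $\xi_0$ and half-widths $\hat\xi$, the constraint reads
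$$
g_0(z)+g(z)^\top\xi_0-\hat\xi^\top|g(z)|\ge\eta,
$$
with the absolute value taken element-wise. For polytopic $\mathcal U$, problem (5) is then a quadratic programme (QP) with $n+\dim u+\dim\xi$ variables.

To obtain a Lipschitz law, we smooth the constraint as in [21]. Choose $\bar\xi>0$ with $\Xi\subseteq\bar\xi\,\mathbb B$, and define
$$
\psi(z)=\min_{\xi\in\Xi}\Big[\Psi(z,\xi)+\eta\big(\|\xi\|^2/\bar\xi^2-1\big)\Big].
$$
This function is concave and satisfies
$$
\min_{\xi\in\Xi}\Psi(z,\xi)-\eta\le\psi(z)\le\min_{\xi\in\Xi}\Psi(z,\xi). \tag{6}
$$
With $\beta(\zeta)=(\eta/\zeta-1)_+^2$ for $\zeta>0$, the continuous-time filter is
$$
z^*=\operatorname*{arg\,min}_{z\in\mathcal Z,\ \psi(z)>0}\ \tfrac12\|z-z_{\rm nom}\|^2+\beta(\psi(z)). \tag{7}
$$
Both (5) and (7) are convex, and neither relaxes a constraint.

### C. Nominal Impedance Command

For $B=I_n$ and symmetric positive-definite $K_p,K_v$, we use
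$$
\begin{aligned}
a_{\rm nom}&=\ddot q_{\rm imp}+K_v(\dot q_{\rm imp}-v)+K_p(q_{\rm imp}-q),\\
b_{\rm nom}&=a_{\rm nom}-\gamma r,\qquad u_{\rm nom}=\Pi_{\mathcal U}(\hat u+\gamma^2r).
\end{aligned} \tag{8}
$$
The first line is the nominal acceleration of [1]. The feedforward $\hat u(t,x)\in\mathcal U$ is arbitrary, provided that (8) is regular.

The torque that the true plant needs to realise $a_{\rm nom}$, and its *torque deficit*, are
$$
u^\circ=M(q,\theta)a_{\rm nom}+N(x,\theta)-E(x)d,\qquad \Delta=\operatorname{dist}(u^\circ,\mathcal U).
$$
Neither is available to the controller.

## IV. Main Results

Define the continuous function
$$
G(x,i)=\min_{\xi\in\Xi}\ \max_{u\in\mathcal U}\ \nabla h_i(x)^\top f(x,u,\xi).
$$

**Assumption 2.** $G(x,i)>0$ whenever $h_i(x)=h(x)=0$.

The torque in this assumption may depend on the plant. The usual robust condition has the maximum and minimum in the opposite order.

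**Lemma 1.** *Under Assumptions 1 and 2, let $\bar G=\max_{\mathcal S\times\mathcal I}|G|$. There are $\sigma,\delta_0>0$ such that, for $\delta\le\delta_0$ and $\alpha\ge(\sigma+\bar G)/\delta$,*
$$
G(x,i)+\alpha h_i(x)\ge\sigma\quad\text{whenever}\quad h_i(x)\ge\max\{0,h(x)-\delta\}.
$$

*Proof.* The compact sets $Z_\delta=\{(x,i):h_i(x)\ge0,\ h(x)\le2\delta\}$ decrease to $Z_0$, on which $G>0$. Hence $G\ge\sigma$ on $Z_{\delta_0}$ for some $\sigma,\delta_0>0$. At any other point covered by the lemma, $h(x)>2\delta$. Then $h_i(x)>\delta$ and $G+\alpha h_i\ge-\bar G+\alpha\delta\ge\sigma$. ∎

Define the compact operating set
$$
\mathcal O=\big\{(x,v_r,i):h(x)\ge0,\ \ h_i(x_r)\ge\max\{0,h(x_r)-\delta\}\big\}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the nominal command be regular. Fix a rate bound $L$, take $\sigma,\delta,\alpha$ as in Lemma 1, and choose*
$$
\eta=\frac\sigma4,\qquad \gamma\ge\frac{4L_h^2(L_f+k)^2}{\sigma\,\underline m\,k}. \tag{9}
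$$

*(i) At every point of $\mathcal O$, some $z_0\in\mathcal Z$ satisfies $\Psi(z_0,\xi)\ge\sigma/2$ for all $\xi\in\Xi$. In particular, (5) and (7) are feasible.*

*(ii) For every history of rate at most $L$ and every initial state with $h(x(0))\ge\mu$, the closed loop under (7) has a unique solution on $[0,\infty)$, and*
$$
u(t)\in\mathcal U,\qquad h(x(t))\ge\mu/2\qquad\forall t\ge0.
$$
*Index resets are separated by a positive dwell time, and the law is locally Lipschitz in $(x,v_r)$ between them. For a single barrier there are no resets.*

*(iii) The torque and state bounds in (ii) also hold when (5) is applied through a zero-order hold of sufficiently small period, with $i$ reset to a maximiser at each sample.*

*Proof.* See Appendix A. ∎

**Remark 1.** For a single barrier, Assumption 2 is necessary up to strictness. Suppose that $G<0$ at a point $\bar x$ with $h(\bar x)=0$. Then some constant plant has $\dot h\le-c<0$ for all torques throughout a ball around $\bar x$. Also $\nabla h(\bar x)\ne0$, so there are states arbitrarily close to $\bar x$ with $h>0$. From those close enough, this plant leaves $\mathcal S$ before it can leave the ball, whatever the controller.

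For fully actuated arms, an arbitrarily small torque reserve supplies the strictness. The construction uses the extremal aiming idea of [18].

**Lemma 2.** *Let Assumption 1 hold with $B=I_n$. Let $\mathcal K\ne\emptyset$ be plantwise viable with a compact convex torque set $\mathcal U_0$, and let $\mathcal U_0+s\mathbb B\subseteq\mathcal U$ for some $s>0$. There are an inner-product norm $\|\cdot\|_\omega$ and a number $\bar\epsilon>0$ such that, for $0<\epsilon\le\bar\epsilon$, the family*
$$
h_p(x)=\epsilon^2-\|x-p\|_\omega^2,\qquad p\in\mathcal K, \tag{10}
$$
*satisfies Assumption 2. Moreover, $h=\epsilon^2$ on $\mathcal K$ and $\mathcal S\subseteq\mathcal K+s\mathbb B$. If $\mathcal K$ is convex, $h$ is itself a single barrier satisfying Assumption 2.*

*Proof.* On $\mathcal K+\mathbb B$, let $M\preceq\bar mI_n$, and let $a$ be $L_a$-Lipschitz in $x$ uniformly in $u\in\mathcal U_0$ and $\xi$. Put $\omega=3L_a+1$. For $e=(e_q,e_v)$, define
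$$
w=e_v+\omega e_q,\qquad\|e\|_\omega^2=\omega^2\|e_q\|^2+\|w\|^2.
$$
Then $\|e\|\le3\|e\|_\omega$. The choice $\bar\epsilon=\min\{1/3,\ s/3,\ s/(2\omega\bar m)\}$ gives $\mathcal S\subseteq\mathcal K+\min\{1,s\}\mathbb B$.

Suppose that $h_p(x)=h(x)=0$. Then $p$ is a nearest point of $\mathcal K$ to $x$, and $e=x-p$ has $\|e\|_\omega=\epsilon$. Fix $\xi$, and take a solution $p(t)\in\mathcal K$ of that plant starting at $p$, with torque in $\mathcal U_0$. Since $\|x-p(t)\|_\omega\ge\epsilon$,
$$
2\langle e,p(t)-p\rangle_\omega\le\|p(t)-p\|_\omega^2=O(t^2).
$$
Also $p(t)-p=t f(p,\bar u_t,\xi)+O(t^2)$, where $\bar u_t\in\mathcal U_0$ is the mean torque over $[0,t]$. A limit point $u_0$ of $\bar u_t$ as $t\downarrow0$ therefore satisfies $\langle e,f(p,u_0,\xi)\rangle_\omega\le0$.

Set $u=u_0-2\omega M(q,\theta)w$. This lies in $\mathcal U$, because $2\omega\bar m\epsilon\le s$. With $\tilde a=a(x,u_0,\xi)-a(p,u_0,\xi)$, we have $\|\tilde a\|\le3L_a\epsilon$ and
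$$
f(x,u,\xi)-f(p,u_0,\xi)=(e_v,\ \tilde a-2\omega w).
$$
Substituting $e_v=w-\omega e_q$ gives
$$
\begin{aligned}
\langle e,f(x,u,\xi)\rangle_\omega&\le\omega^2e_q^\top e_v+w^\top(\tilde a-2\omega w+\omega e_v)\\
&=-\omega\epsilon^2+w^\top\tilde a\le-\epsilon^2.
\end{aligned}
$$
Hence $G(x,p)\ge2\epsilon^2$. If $\mathcal K$ is convex, the squared distance to $\mathcal K$ has a Lipschitz gradient, and $\nabla h(x)=\nabla h_p(x)$ at the nearest point $p$. ∎

**Theorem 2.** *Let Assumption 1 hold with $B=I_n$, and let $\mathcal C$ be compact. Then $\mathcal K^*$ is compact and plantwise viable. For any initial state $x_0$, the following are equivalent:*

*(i) $x_0\in\mathcal K^*$.*

*(ii) For every $s>0$, some informed strategy achieves, for all histories,*
$$
x(t)\in\mathcal C+s\mathbb B,\qquad u(t)\in\mathcal U+s\mathbb B\qquad\forall t\ge0. \tag{11}
$$

*(iii) For every $s>0$, some controller that measures only $x$, and knows no rate bound, achieves (11) for all histories.*

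*In (iii), one controller serves all $x_0\in\mathcal K^*$. It is the filter (7) with torque set $\mathcal U+s\mathbb B$, restarted with new parameters finitely many times along each history. Its guarantee holds for any regular nominal command.*

*Proof.* See Appendix B. ∎

**Remark 2.** When the load may vary at any finite rate, no observer, approximator or sensor enlarges the set of initial states in Theorem 2. This need not be so if $\theta$ is known to be constant, because identification may then exclude part of $\Theta$ permanently. Even in that case, a prescribed compact set can be kept invariant for all plants only if it is plantwise viable.

**Theorem 3.** *In the setting of Theorem 1(ii), let $B=I_n$ and use the nominal command (8). Fix $\delta\le\delta_0$, take $\alpha$ sufficiently large, and let $\gamma\ge k$ satisfy (9). There are $c,\lambda>0$, independent of $\gamma$, the initial state and the history, such that:*

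*(i) $z^*=z_{\rm nom}$ whenever $h(x)\ge2\delta$.*

*(ii) If $h(x)\ge2\delta$ throughout $[t_0,t]$, then*
$$
\|x_{\rm imp}(t)-x(t)\|\le c\Big(e^{-\lambda(t-t_0)}\|x_{\rm imp}(t_0)-x(t_0)\|+\sup_{[t_0,t]}\Delta+\gamma^{-1/2}\Big). \tag{12}
$$

*(iii) Suppose that $x(0)=x_{\rm imp}(0)$ and that $h(x_{\rm imp})\ge3\delta$ at all times. Suppose also that the torque $u_{\rm imp}$ that the true plant needs along $x_{\rm imp}$ satisfies $u_{\rm imp}+s\mathbb B\subseteq\mathcal U$ at all times, for some $s>0$. Then, for sufficiently large $\gamma$, $\|x_{\rm imp}(t)-x(t)\|\le c\gamma^{-1/2}$ for all $t\ge0$.*

*Proof.* See Appendix C. ∎

The bound (12) does not depend on how long the filter was active before $t_0$. This excludes windup of the controller state, the concern behind the bursting study in [1].

**Corollary 1.** *Under the hypotheses of Lemma 2, let $\mathcal K$ be convex with $\mathcal K+s\mathbb B\subseteq\mathcal C$, and fix a rate bound $L$. There is a locally Lipschitz controller that keeps $x(t)\in\mathcal C$ and $u(t)\in\mathcal U$ for all $x(0)\in\mathcal K$ and all histories of rate at most $L$. It satisfies (12) on every interval spent in $\mathcal K$.*

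*Proof.* Apply Theorems 1 and 3 to the single barrier of Lemma 2, with $2\delta\le\epsilon^2$ and $\mu\le\epsilon^2$. ∎

When every joint has a position limit, the composed position–velocity set of [1] is
$$
\big\{x:\ (\pm q_j/q_{\max,j})_+^{\,l}+(\pm v_j/\dot q_{\max,j})_+\le1\ \ \forall j\big\},
$$
with $l\ge2$ and matching signs. It is compact and convex. For this set, Corollary 1 replaces the closed-loop feasibility hypothesis of [1] with a condition on the individual plants, and it needs no bound on $\dot d$.

The method also allows each plant to have its own safe set, as happens when the barrier contains the kinetic energy of an unknown load.

**Proposition 1.** *Let Assumption 1 hold. Let $h(x,\theta)$ be affine in $\theta$, with coefficients that have locally Lipschitz gradients. Suppose that $\mathcal S=\{x:h(x,\theta)\ge0\text{ for some }\theta\in\Theta\}$ is nonempty and compact, and that $\max_{u\in\mathcal U}\nabla_xh^\top f>0$ for all $(x,\xi)$ with $h(x,\theta)=0$. For large $\gamma$, one locally Lipschitz controller with $u\in\mathcal U$ keeps $h(x(t),\theta)\ge\mu/2$ for every constant $\theta$, every measurable $d$, and every initial state with $h(x(0),\theta)\ge\mu$.*

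*Proof.* By compactness, there are $\sigma,\alpha>0$ with $\max_u\nabla_xh^\top f+\alpha|h|\ge\sigma$ on $\mathcal S\times\Xi$. Take $L_h$ uniform in $\theta$ and impose (9). In (4), replace $\alpha$ by a new decision variable $\alpha'\in[-\alpha,\alpha]$ with nominal value $\alpha$, and replace $k$ by $\alpha'+\rho$. Then $\Psi$ is still affine in the decisions and affine in $\xi$.

For a given $\xi$, take $\alpha'=\alpha\operatorname{sgn}h(x_r,\theta)$ and choose $(b,u)$ as in Appendix A, with $k=\alpha+\rho$. Since $\alpha'\le\alpha$, estimate (13) holds whenever $x,x_r\in\mathcal S$. The minimax step and Proposition 2 below apply unchanged. For the true $\theta$ we obtain $\dot H\ge-\alpha'(t)H$, so $H\ge0$. The bounds (14) then keep $x$ and $x_r$ in the interior of $\mathcal S$ and give the claim. ∎

### A. Verification of Lipschitz Continuity

**Proposition 2.** *Let Assumption 1 hold and fix $i$. The set of data $\chi=(x,v_r,z_{\rm nom})$ for which (7) is feasible is open. On it, $z^*$ exists, is unique and is locally Lipschitz in $\chi$.*

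*Proof.* The minimiser in the definition of $\psi$ is $\Pi_\Xi\big(-\bar\xi^2g(z)/(2\eta)\big)$, which is locally Lipschitz in $(z,\chi)$. By Danskin's theorem, $\nabla_z\psi$ equals $\nabla_z\Psi$ at this minimiser. Thus $\psi$ and $\nabla_z\psi$ are locally Lipschitz. The function $\beta$ is convex and nonincreasing, so the cost in (7) is 1-strongly convex.

Let $z_0$ be feasible at $\chi_0$. For $\chi$ near $\chi_0$ it remains feasible, with bounded cost. The points of no greater cost form a compact subset of a fixed ball, and on them $\psi\ge2\zeta_0$ for a fixed $\zeta_0>0$. This gives openness, existence and uniqueness.

Replace $\beta$ on $(-\infty,\zeta_0]$ by its tangent line at $\zeta_0$. The resulting cost $J(z,\chi)$ is finite and 1-strongly convex on $\mathcal Z$, and $\nabla_zJ$ is locally Lipschitz. It agrees with the original cost near $z^*$, so it has the same minimiser. Adding the first-order optimality inequalities at $\chi_1$ and $\chi_2$ yields
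$$
\|z_1^*-z_2^*\|^2\le\big\langle\nabla_zJ(z_2^*,\chi_1)-\nabla_zJ(z_2^*,\chi_2),\ z_2^*-z_1^*\big\rangle.
$$
The Cauchy–Schwarz inequality completes the proof. ∎

## V. Tuning Guidelines

The parameters can be chosen in the order of Table I, since no row depends on a later one.

**Table I. Design parameters.**

| Symbol | Role | Choice |
|---|---|---|
| $\sigma,\eta$ | Plantwise feasibility margin | Lemma 1, $\eta=\sigma/4$ |
| $\rho$ | Relative growth rate of the inertia | (2) |
| $K_p,K_v$ | Recovery of the impedance trajectory | Symmetric positive-definite |
| $\delta$ | Width of the intervention layer | $\delta\le\delta_0$ |
| $\alpha$ | Barrier rate | Lemma 1 and (15) |
| $\gamma$ | Coupling to the reference model | (9) and $\gamma\ge k$ |

**Gain.** Raising $\gamma$ shrinks the excluded layer $\{0\le h<\mu\}$ as $1/\gamma$, and the residual in (12) as $\gamma^{-1/2}$. It never demands torque outside $\mathcal U$. Small margins do require high gain and fast sampling. Velocity noise and actuator dynamics are not analysed here.

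**Safe set.** The filter takes a barrier as given. We do not provide an algorithm for verifying Assumption 2 or computing $\mathcal K^*$. For a nonconvex set, each index reset in (10) requires a nearest-point search.

## VI. Analytical Validation

### A. Setup

We compare the conditions by exact calculation. Take $n=2$, $N=0$, $B=E=I_2$ and
$$
M=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix},\qquad|\theta|\le\tfrac12,\qquad\mathcal U=[-4,4]^2,\qquad|d_1|\le3,\qquad|d_2|\le4-\kappa.
$$
Here $\kappa\in(0,1]$ is the torque reserve of the second joint. The state limits are $|q_1|\le2$, $|q_2|\le1/\kappa$ and $|v_1|,|v_2|\le2$. The initial state is $q=0$, $v=(1,0)$.

### B. Results

*1) One torque for all plants.* We have
$$
\dot v_1=\frac{u_1+d_1-\theta(u_2+d_2)}{1-\theta^2}.
$$
Given $u\in\mathcal U$, choose $d_1=3$, choose $d_2$ with $|u_2+d_2|\ge3$, and set $\theta=-\tfrac12\operatorname{sgn}(u_2+d_2)$. Then $\dot v_1\ge2/3$. Every nonempty compact set has a point at which $v_1$ is largest, and there every torque points outward for some plant. The usual robust invariance condition therefore holds for no nonempty compact set.

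This also shows that the layer in Theorem 1 cannot be removed. From such a point, any controller whose torque is continuous in time and initially independent of $\xi$ lets some plant leave the set.

*2) One acceleration for all plants.* Consider a design that only commands accelerations $b$ that every plant can realise. It needs $|\theta b_1+b_2|\le\kappa$ for $\theta=\pm\frac12$, so $|b_1|\le2\kappa$. The safe speed of joint 1 at $q_1=0$ is then at most $\sqrt{8\kappa}$. The given initial state is lost when $\kappa<1/8$.

*3) The proposed filter.* An informed strategy can apply $\ddot q=(-\frac12,\frac12\theta(t))$ on $[0,2]$, for which $M\ddot q=(\frac12(\theta^2-1),0)$. At $t=2$,
$$
q_1=1,\qquad v_1=0,\qquad|q_2|\le\tfrac12,\qquad|v_2|\le\tfrac12.
$$
It then applies $\ddot q=(0,-\frac\kappa2\operatorname{sgn}v_2)$ until the arm stops, and holds it at rest. Joint 2 travels at most a further $1/(4\kappa)$. The torque $u=M\ddot q-d$ satisfies $|u_1|\le3.5$ and $|u_2|\le4-\kappa/2$.

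All limits are thus met with margin $\kappa/4$. Apply Theorem 2 to the limits tightened by this margin, with $s=\kappa/4$. The filter meets the original limits exactly, for every $\kappa\in(0,1]$ and every history, without measuring $\theta$ or $d$.

### C. Computational Comparison

The usual robust condition is also hard to evaluate. For $A\in\mathbb Z^{\ell\times\ell}$, take $\Theta=\mathcal D=[-1,1]^\ell$, $N=0$, a scalar torque $|u|\le\bar u$ acting on the first joint, and
$$
M=\begin{pmatrix}\ell+1&\theta^\top\\\theta&I_\ell\end{pmatrix},\qquad Ed=(0,Ad).
$$
Then $\dot v_1=(u-\theta^\top Ad)/(\ell+1-\|\theta\|^2)$. Some torque gives $\dot v_1\le0$ for all plants if and only if
$$
\bar u\ge\max_{\theta,d}\theta^\top Ad=\|A\|_{\infty,1}.
$$
Computing this norm is NP-hard [22]. For the same family, (5) is a QP with $O(\ell)$ variables. The plantwise condition is equally hard to test in this example, but the filter never has to test it.

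## VII. Conclusion

For Euler–Lagrange systems with compact convex uncertainty and rate-bounded parameters, strict barrier feasibility for each plant is enough to keep all plants safe under hard torque limits, outside an arbitrarily thin boundary layer. A reference velocity and one convex constraint achieve this. For fully actuated arms with parameters of arbitrary finite rate, the filter covers the largest possible set of initial states, up to arbitrarily small tolerances.

Open questions include the trade-off between margin and velocity noise, and the largest safe set when the parameters are known to be constant.

## Appendix

### A. Proof of Theorem 1

*1) Statement (i).* Fix a point of $\mathcal O$, so that $x,x_r\in\mathcal S$. First fix a plant $\xi$ as well. Lemma 1, applied at $x_r$, gives $u\in\mathcal U$ with
$$
\nabla h_i(x_r)^\top f(x_r,u,\xi)+\alpha h_i(x_r)\ge\sigma.
$$
Choose $b=a(x,u,\xi)-kr$. Then $R=-kMr$. Since $(v,b)=f(x,u,\xi)-(0,kr)$ and $\|x-x_r\|=\|r\|$,
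$$
\|(v,b)-f(x_r,u,\xi)\|\le(L_f+k)\|r\|.
$$
Substitution in (4) gives
$$
\begin{aligned}
\Psi&\ge\sigma-\alpha\mu-L_h(L_f+k)\|r\|+\tfrac12\gamma k\underline m\|r\|^2\\
&\ge\sigma-\alpha\mu-\frac{L_h^2(L_f+k)^2}{2\gamma k\underline m}\ \ge\ \frac\sigma2.
\end{aligned} \tag{13}
$$
In the last step, (9) and $\alpha\le k$ bound the two subtracted terms by $\sigma/4$ and $\sigma/8$.

These choices of $b$ are bounded by a constant $\bar b$, uniformly over $\mathcal O\times\Xi$. The minimax theorem [23] states that max and min can be interchanged for a continuous function, affine in each argument, on a product of two compact convex sets. Hence
$$
\max_{z\in\bar b\mathbb B\times\mathcal U}\ \min_{\xi\in\Xi}\Psi(z,\xi)=\min_{\xi\in\Xi}\ \max_{z\in\bar b\mathbb B\times\mathcal U}\Psi(z,\xi)\ge\frac\sigma2.
$$
Let $z_0$ attain the maximum on the left. By (6), $\psi(z_0)\ge\eta$, so both filters are feasible. ∎

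*2) Statement (ii).* We first prove existence for an arbitrary history, whatever its rate. Since $\beta(\psi(z_0))=0$, comparing costs gives
$$
\|z^*-z_{\rm nom}\|\le\|z_0-z_{\rm nom}\|.
$$
Thus $z^*$ is bounded on $\mathcal O$, and $\|\dot x_r\|\le\bar V$ there for some $\bar V>0$. The gap $h(x_r)-h_i(x_r)$ is zero after a reset and is $2L_h$-Lipschitz in $x_r$. Resets are therefore at least $\delta/(2L_h\bar V)$ apart.

Between resets, Proposition 2 gives a unique Carathéodory solution. Since $\mathcal O$ is compact, this solution continues up to the first time $T\le\infty$ at which $h(x)=0$ or $h_i(x_r)=0$.

Now let the rate be at most $L$. On $[0,T)$, (3) and (6) give
$$
\dot H+\alpha H\ge\Psi(z^*,\xi(t))\ge\psi(z^*)>0.
$$
Also $H(0)=h(x(0))-\mu\ge0$, and resets only increase $H$. Hence $H\ge0$ on $[0,T)$, which implies
$$
h_i(x_r)\ge\mu,\qquad h(x)\ge h_i(x)\ge\mu+\tfrac12\gamma\underline m\|r\|^2-L_h\|r\|\ge\frac\mu2. \tag{14}
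$$
These bounds exclude a finite $T$. The torque lies in $\mathcal U$ by the definition of $\mathcal Z$. ∎

*3) Statement (iii).* Define $T$ as above. At each sample before $T$, the state lies in $\mathcal O$. Thus (5) is feasible, and comparison with $z_0$ bounds its solution independently of the period. The speeds of $x$ and $x_r$ are then uniformly bounded.

The function $\Psi$ is uniformly continuous in all its arguments on the resulting compact set. For a small enough period, the inequality $\min_\xi\Psi\ge\eta$ at a sample therefore implies $\min_\xi\Psi\ge0$ until the next sample or until $T$. Resets do not decrease $H$, so (14) holds as before and $T=\infty$. ∎

### B. Proof of Theorem 2

*1) Compactness.* We use the following standard fact. Suppose that solutions $x_j(\cdot)$ stay in a fixed compact set on $[0,\infty)$, have inputs in $\mathcal U+j^{-1}\mathbb B$, and have histories equal to a constant $\xi$ for $t\ge1/j$. Then a subsequence converges locally uniformly to a solution of the constant plant $\xi$ with input in $\mathcal U$.

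Indeed, the $x_j$ are uniformly Lipschitz, so the Arzelà–Ascoli theorem applies. A further subsequence of the inputs converges weak-*, and the limit takes values in the closed convex set $\mathcal U$. Since $f$ is affine in $u$, the integral form of (1) passes to the limit.

Apply this fact to viable solutions whose initial states lie in $\mathcal K^*$ and converge. It follows that the closure of $\mathcal K^*$ is a plantwise viable subset of $\mathcal C$, and so equals $\mathcal K^*$.

*2) (ii) implies (i).* This is a stability argument in the manner of [18]. Take a strategy for $s=1/j$, and let $\mathcal R_j$ be the set of all states that it reaches from $x_0$, over all times and histories. Let $\mathcal K$ be the set of limits of subsequences of points $p_j\in\mathcal R_j$. Then $\mathcal K$ is closed and $x_0\in\mathcal K\subseteq\mathcal C$.

Fix $p\in\mathcal K$ and $\xi=(\theta,d)\in\Xi$. Along a subsequence, $p_j\to p$, where $p_j$ is reached at a time $t_j$ under some history. Modify that history after $t_j$ as follows. Set the disturbance to $d$, move the parameter linearly to $\theta$ in time $1/j$, and then hold it constant. The result is again a history.

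By causality, the new motion also passes through $p_j$ at time $t_j$, and it stays in $\mathcal R_j$. Shift time by $t_j$ and apply the compactness fact. The limit is a solution of the plant $\xi$ that starts at $p$, uses torque in $\mathcal U$, and stays in $\mathcal K$. Thus $\mathcal K$ is plantwise viable, and $x_0\in\mathcal K^*$.

*3) (i) implies (iii).* Apply Lemma 2 to $\mathcal K^*$, with $\mathcal U$ as the smaller torque set and $\mathcal U+s\mathbb B$ as the larger. Put $\epsilon_j=(1-2^{-j})\bar\epsilon$ for $j\ge0$.

In stage $j\ge1$, run (7) with barrier (10) for $\epsilon=\epsilon_j$, with rate bound $L=j$, and with $\gamma$ so large that $\mu\le\epsilon_j^2-\epsilon_{j-1}^2$. End the stage at the time $T$ defined in Appendix A, which the controller can detect. Then reset $v_r=v$ and the index, and begin stage $j+1$.

By the existence argument in Appendix A, each stage is well defined for every history. During stage $j$, the $\|\cdot\|_\omega$-distance from $x$ to $\mathcal K^*$ is at most $\epsilon_j$. Hence (11) holds, and the next stage starts with $h(x)\ge\mu$ for its own barrier. The first stage does so because $x_0\in\mathcal K^*$. By Theorem 1(ii), a stage whose number is at least the rate of the history never ends. There are therefore only finitely many restarts.

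*4) (iii) implies (ii).* The closed loop maps histories to inputs causally, so it defines an informed strategy. ∎

### C. Proof of Theorem 3

Put $y=\gamma r$. Under the nominal command, $R=u^\circ-u_{\rm nom}-My$.

*1) Statement (i).* For any $\xi\in\Xi$, with $u^\circ$ evaluated at that $\xi$,
$$
\Psi(z_{\rm nom},\xi)=\nabla h_i(x_r)^\top(v,a_{\rm nom}-y)+\alpha\big(h_i(x_r)-\mu\big)-y^\top(u^\circ-u_{\rm nom})+\Big(1-\frac{k}{2\gamma}\Big)y^\top My.
$$
Let $c_1=L_h\sup\|(v,a_{\rm nom})\|$ and $c_2=2L_h+\sup\|u^\circ-u\|$, with suprema over $t$, $x\in\mathcal S$, $\xi\in\Xi$ and $u\in\mathcal U$. Neither constant depends on $\alpha$ or $\gamma$. In addition to the bound in Lemma 1, require
$$
\alpha\delta\ge\sigma+c_1+\frac{c_2^2}{2\underline m}. \tag{15}
$$
If $h(x)\ge2\delta$, then $h_i(x_r)\ge h(x_r)-\delta\ge\delta-L_h\|r\|$. Using $\alpha\le k\le\gamma$ and $\alpha\mu\le\sigma/4$, we obtain
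$$
\Psi(z_{\rm nom},\xi)\ge\alpha\delta-\tfrac\sigma4-c_1-c_2\|y\|+\tfrac12\underline m\|y\|^2\ge\tfrac34\sigma.
$$
By (6), $\psi(z_{\rm nom})\ge\eta$. The nominal command thus has zero cost in (7) and is the minimiser. ∎

*2) Statement (ii).* On $[t_0,t]$ the nominal command is applied. Let $V=\frac12y^\top My$. By (2) and $\gamma\ge\rho$,
$$
\dot V\le\gamma y^\top(u^\circ-u)-\gamma V.
$$
Let $u'=\Pi_{\mathcal U}(u^\circ)$ and $D=\operatorname{diam}\mathcal U$. The projection inequality for $u=\Pi_{\mathcal U}(\hat u+\gamma y)$ gives
$$
\gamma y^\top(u'-u)\le(u-\hat u)^\top(u'-u)\le D^2.
$$
Young's inequality gives $y^\top(u^\circ-u')\le V/2+\Delta^2/\underline m$. Therefore
$$
\dot V\le-\tfrac\gamma2V+\gamma\Delta^2/\underline m+D^2.
$$
Moreover, $H\ge0$ implies $V\le\gamma\max_{\mathcal S}h$ at all times. Hence, for $\tau\in[t_0,t]$ and a constant $c_3$ independent of $\gamma$,
$$
\|r(\tau)\|\le c_3\gamma^{-1/2},\qquad\|y(\tau)\|\le c_3\Big(\gamma^{1/2}e^{-\gamma(\tau-t_0)/4}+\sup_{[t_0,t]}\Delta+\gamma^{-1/2}\Big).
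$$
The exponential term has integral at most $4c_3\gamma^{-1/2}$.

The errors $e_1=q_{\rm imp}-q$ and $e_2=\dot q_{\rm imp}-v_r$ obey
$$
\dot e_1=e_2+r,\qquad\dot e_2=-K_pe_1-K_ve_2-K_vr+y.
$$
The unforced system is exponentially stable and does not depend on $\gamma$. Since $x_{\rm imp}-x=(e_1,e_2+r)$, variation of constants yields (12). ∎

*3) Statement (iii).* On $\mathcal S$, the torque $u^\circ$ is Lipschitz in $x$ uniformly in $t$, and it equals $u_{\rm imp}$ at $x=x_{\rm imp}$. There is thus a number $\varsigma>0$, independent of $\gamma$, such that $x\in\mathcal S$ and $\|x_{\rm imp}-x\|\le\varsigma$ imply $h(x)\ge2\delta$ and $\Delta=0$.

Choose $\gamma$ with $\mu\le3\delta$ and $c\gamma^{-1/2}<\varsigma$. The error starts at zero. Up to the first time at which it reaches $\varsigma$, (12) bounds it by $c\gamma^{-1/2}$. No such time can exist, so the bound holds for all $t\ge0$. ∎
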